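# A pooled PAC-Bayesian approach for high-dimensional quantile prediction: fast rates without a Bernstein condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates in sparse quantile regression are usually obtained from a Bernstein condition or from a lower bound on the conditional density. This paper shows that neither is needed once the quantile risk is averaged over a window of levels. We combine two Gibbs posteriors and pool their predictions across levels. For linear predictions with range at most $B$ and a window of length $h$, the method satisfies an oracle inequality with leading constant one and remainder of order $(B/h)\,s\log(ed/s)/n$, where $s$ is the unknown size of a support common to the levels. The inequality holds in expectation and in deviation, with no assumption on the response and no eigenvalue condition. Under a Bernstein condition the window may shrink to a point, and we recover the fast rate of Mai (2024) with a smaller logarithm. In well-specified models the fast rate holds level by level outside a small exceptional set. If the support may change with the level, the same method attains the rate $(s\log(ed/s)/n)^{2/3}$. Both rates are minimax-optimal, whereas linear predictors cannot beat $n^{-1/2}$ under misspecification.

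## 1. Introduction

In economics, finance and genomics, one often has to predict the quantiles of a response from more covariates than observations. Linear quantile regression [14] under a sparsity constraint is the standard tool. This paper asks when its excess risk can be of order $1/n$ rather than $1/\sqrt n$.

Existing answers rely on curvature of the risk. The theory of the quantile Lasso [4] and of the quantile regression process [5] bounds the conditional density away from zero. The $\ell_0$ theory [7] and the general theory of Lipschitz losses [1] use a Bernstein condition, which is localized in [9]. On the Bayesian side, Mai [17] studied a Gibbs posterior at a fixed level with a bounded loss. His main result, Theorem 2 of [17], gives the rate $s\log(n\sqrt d/s)/n$ under a Bernstein condition. Without it, his rate is $s\log(n\sqrt d/s)/\sqrt n$. Curvature can be absent or arbitrarily weak when the response is discrete, when its law has gaps, or when the model is misspecified.

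A second line of work concerns the continuous ranked probability score (CRPS), which is twice the quantile loss integrated over all levels [12]. The CRPS is mixable, and fast rates are available against finitely many forecasts or their fixed mixtures [21, 10]. Bounds of order $n^{-1/2}$ for parametric models are given in [11]. Faster rates under shape constraints on the distribution function are given in [16]. Closest to our setting, Berrisch and Ziel [6] allow the combination weights to depend on the level, and their fast rate again requires curvature. Coefficients that vary freely with the level form an infinite-dimensional class. We know of no earlier rate of order $1/n$ against this class without a curvature condition.

We prove such a rate. For a window of levels of length $h\ge0$ and a Bernstein constant $K\in(0,\infty]$, Theorem 1 bounds the average excess risk by a universal multiple of
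$$
\min\Big\{\frac Bh,\ \max(K,B)\Big\}\,\frac{s\log(ed/s)}{n}.
$$
The case $h=0$ is the problem of [17]. The case $K=\infty$, in which no Bernstein condition is imposed, is our main contribution. The proof uses the amount of crossing between two quantile curves in place of curvature. Crossing controls the stochastic error, and pooling the curves reduces the loss by a multiple of it.

Several ingredients are borrowed. Monotone rearrangement of quantile curves is due to [8], and exponential weights over supports were studied in [20, 2]. The two-stage construction is modelled on the star and midpoint estimators [3, 13]. The analysis uses offset Rademacher processes [15] and an inequality of Maurey [18].

Section 2 describes the problem and the method. Section 3 states the upper and lower bounds, and Section 4 concludes. The proofs are in Appendix A.

## 2. Model and method

**Notations:** We write $\|\theta\|_0$ for the number of nonzero entries of $\theta$, and $t_+=\max(t,0)$. The symbol $\mathcal C$ denotes a universal positive constant that may change between statements. For $1\le s\le d$, put
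$$
\delta_s=s\log(ed/s)/n .
$$

### 2.1 Problem statement

We observe $n\ge2$ independent copies $Z_i=(Y_i,X_i)$ of $Z=(Y,X)\in\mathbb R\times\mathbb R^d$, with law $\mathbf P$. The quantile loss at level $\tau$ can be written as
$$
\ell_\tau(y,t)=(t-y)_++\tau(y-t).\tag{2.1}
$$
It is convex and 1-Lipschitz in $t$. The risk of a bounded function $f$ is
$$
R_\tau(f)=\mathbb E[\ell_\tau(Y,f(X))-\ell_\tau(Y,0)],
$$
and we write $R_\tau(\theta)$ when $f(x)=x^\top\theta$. The subtraction leaves excess risks unchanged and avoids any moment condition on $Y$.

Fix a window $I=[a,a+h]\subset[0,1]$ with $h\geq 0$, and put $\tau_u=a+hu$ for $u\in[0,1]$. A predictor is a jointly measurable family $q=(q_u)$, where $q_u(x)$ is the prediction at level $\tau_u$. Its average risk is
$$
\mathcal R(q)=\int_0^1R_{\tau_u}(q_u)\,{\rm d}u .
$$

Let $\Theta\subset\mathbb R^d$ be any compact set containing $0$, for instance an $\ell_1$ ball. For $S\subset\{1,\dots,d\}$, let $\Theta_S$ be the set of vectors of $\Theta$ that vanish outside $S$. A *path* is a measurable map $\vartheta:[0,1]\to\Theta$. It defines the linear predictor $q_u(x)=x^\top\vartheta_u$, whose average risk we denote by $\mathcal R(\vartheta)$.

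Let $\mathcal T_S$ be the set of paths with values in $\Theta_S$. A path is *$s$-sparse* if it belongs to $\mathcal T_S$ for some $S$ with $|S|=s$. Paths need not be continuous, and their quantile curves may cross.

### 2.2 A pooled Gibbs posterior approach

We give the supports the prior weights
$$
\pi(S)=e^{-2|S|}\binom d{|S|}^{-1},
$$
whose normalization plays no role. Put $m=\lfloor n/2\rfloor$. Given a loss $g_u(z,t)$ and a block of $m$ observations, let $r_u(\theta)$ be the average of $g_u(Z_i,X_i^\top\theta)$ over the block. Let $\hat\vartheta^S_u$ be the lexicographically smallest minimizer of $r_u$ on $\Theta_S$, which is a measurable choice. For $\lambda>0$, the Gibbs posterior is the distribution on paths
$$
\hat\rho\ \propto\ \sum_S\pi(S)\exp\Big[-\lambda\int_0^1r_u(\hat\vartheta^S_u)\,{\rm d}u\Big]\,{\rm Dirac}(\hat\vartheta^S).\tag{2.2}
$$

For a bounded measurable curve $p:[0,1]\to\mathbb R$, put
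$$
\chi_u(t;p)=\int_0^u(p_v-t)_+\,{\rm d}v+\int_u^1(t-p_v)_+\,{\rm d}v .
$$
This measures how far a prediction $t$ at position $u$ is out of order with $p$. It is nonnegative and 1-Lipschitz in $t$. The *crossing* of two curves is the symmetric quantity
$$
\chi(p,p')=\int_0^1\chi_u(p_u;p')\,{\rm d}u=\iint_{v<u}\big[(p'_v-p_u)_++(p_v-p'_u)_+\big]\,{\rm d}v\,{\rm d}u.\tag{2.3}
$$
We write $x^\top\vartheta$ for the curve $u\mapsto x^\top\vartheta_u$. The method has three steps.

1. From $Z_1,\dots,Z_m$, form the posterior $\hat\rho_1$ with the loss $g_u(z,t)=\ell_{\tau_u}(y,t)$.

2. From $Z_{m+1},\dots,Z_{2m}$, form the posterior $\hat\rho_2$ with the loss
$$
g_u(z,t)=\ell_{\tau_u}(y,t)-\frac{3h}{20}\int\chi_u(t;x^\top\vartheta)\,\hat\rho_1({\rm d}\vartheta),\tag{2.4}
$$
which rewards crossing with the first posterior.

3. Put $\bar\rho=(\hat\rho_1+\hat\rho_2)/2$. Let $\hat q_u(x)$ be the $u$-quantile of $x^\top\vartheta_U$, where $\vartheta\sim\bar\rho$ and $U$ is an independent uniform variable on $[0,1]$.

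We call $\hat q$ the *pooled predictor* of $\bar\rho$. It is nondecreasing in $u$.

## 3. Theoretical guarantee

### 3.1 Assumption

**Assumption 1.** There is a known $B>0$ such that $\max_{\theta,\theta'\in\Theta}|X^\top(\theta-\theta')|\le B$ almost surely.

This assumption does not involve $Y$. The bounded-loss condition $\ell_\tau\in[0,C]$ of [17] confines every prediction to $[Y-C/\tau,\,Y+C/(1-\tau)]$. It therefore implies Assumption 1 with $B=C/(\tau(1-\tau))$.

**Assumption 2** (for a path $\vartheta^*$ and $K\in(0,\infty]$). Either $K=\infty$, in which case nothing is required, or
$$
\mathbb E|X^\top(\theta-\vartheta^*_u)|^2\le K\,[R_{\tau_u}(\theta)-R_{\tau_u}(\vartheta_u^*)]\qquad\text{for all }\theta\in\Theta,\ u\in[0,1].
$$

For $h=0$ and $K<\infty$, this is the Bernstein condition of [17]. We keep finite $K$ only so that one theorem covers both situations.

### 3.2 Main results

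#### 3.2.1 Slow rates

We first show that averaging over levels does not by itself give a fast rate.

**Proposition 1.** *Let $\Theta=\{\theta:\|\theta\|_1\le B/2\}$. There are two distributions satisfying Assumption 1, each with a 1-sparse vector $\theta^*$ minimizing every $R_\tau$ over $\mathbb R^d$, with the following property. For every window and every $\mathbb R^d$-valued estimator $(\tilde\vartheta_u)$, possibly randomized, one of the two distributions gives*
$$
\mathbb E\,\mathcal R(\tilde\vartheta)-\mathcal R(\theta^*)\ge\frac{B}{32\sqrt n}.
$$

This applies to penalized quantile regression, and to the draws and the mean of any Gibbs posterior. The pooled predictor escapes the bound because it is not linear in $x$.

#### 3.2.2 Fast rates

For $h>0$ or $K<\infty$, put
$$
\frac1\Lambda=\frac h{80B}+\frac1{2\max(K,B)},\qquad\lambda=\frac m{200\Lambda},\qquad \Gamma=\min\Big\{\frac Bh,\ \max(K,B)\Big\}.\tag{3.1}
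$$

**Theorem 1.** *Let Assumption 1 hold and take $\lambda$ as in (3.1). For every $1\le s\le d$ and every $s$-sparse path $\vartheta^*$ satisfying Assumption 2,*
$$
\mathbb E\,\mathcal R(\hat q)-\mathcal R(\vartheta^*)\le\mathcal C\,\Gamma\,\delta_s ,
$$
*and, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$
\mathcal R(\hat q)-\mathcal R(\vartheta^*)\le\mathcal C\,\Gamma\,\big[\delta_s+n^{-1}\log(4/\varepsilon)\big].
$$
*In particular, take $h>0$ and $K=\infty$. Under Assumption 1 alone, with probability at least $1-\varepsilon$,*
$$
\mathcal R(\hat q)\le\min_{S\neq\emptyset}\Big\{\frac1h\int_I\min_{\theta\in\Theta_S}R_\tau(\theta)\,{\rm d}\tau+\frac{\mathcal CB}{h}\,\frac{|S|\log(ed/|S|)+\log(4/\varepsilon)}n\Big\}.\tag{3.2}
$$

The method depends on neither $s$ nor $\varepsilon$. For $I=[0,1]$, inequality (3.2) is a sharp oracle inequality for the CRPS against all linear quantile models with coefficients in $\Theta$.

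**Remark 1.** For $h=0$ the posteriors are carried by constant paths, and $\mathcal R(\hat q)=\mathbb E_{\theta\sim\bar\rho}R_\tau(\theta)$. This is the quantity bounded in Theorem 2 of [17], with our posterior in place of the one used there. Under the hypotheses of that theorem we obtain $\log(ed/s)$ instead of $\log(n\sqrt d/s)$. The former is at most twice the latter when $s<n$, and it stays bounded when $s$ is proportional to $d$. Our constant depends only on $K$ and $B$. Under Bernstein and design conditions, the factor $\log(ed/s)$ is already known for Lipschitz losses [1], so the advance lies in (3.2).

**Remark 2.** Unbounded designs can be handled by truncation. Let $H(x)=\max_{\theta,\theta'\in\Theta}|x^\top(\theta-\theta')|$, suppose $\mathbb EH(X)<\infty$, and run the method on $X\mathbf 1_{\{H(X)\le B\}}$. Since $|x^\top\theta|\le H(x)$, inequality (3.2) holds with the extra term $\mathbb E[H(X)\mathbf 1_{\{H(X)>B\}}]$.

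In a well-specified model, the posterior mean suffices and the bound applies to individual levels. For $h>0$, put $\hat\theta_{\tau_u}=\int\vartheta_u\,\hat\rho_1({\rm d}\vartheta)$.

**Corollary 1.** *Let Assumption 1 hold, with $h>0$ and $K=\infty$ in (3.1). Suppose that $u\mapsto\theta^*_{\tau_u}$ is an $s$-sparse path and that $X^\top\theta^*_\tau$ is a conditional $\tau$-quantile of $Y$ given $X$ for almost every $\tau\in I$. Put $\xi=\delta_s+n^{-1}\log(4/\varepsilon)$. With probability at least $1-\varepsilon$,*
$$
\int_I[R_\tau(\hat\theta_\tau)-R_\tau(\theta^*_\tau)]\,{\rm d}\tau\le\mathcal CB\xi,\qquad
\mathbb E_X\Big(\int_I|X^\top(\hat\theta_\tau-\theta^*_\tau)|\,{\rm d}\tau\Big)^2\le\mathcal CB^2\xi .
$$
*Both bounds hold in expectation with $\delta_s$ in place of $\xi$. Consequently, for every $\alpha>0$,*
$$
\mathbb E\,R_\tau(\hat\theta_\tau)-R_\tau(\theta^*_\tau)\le\mathcal CB\delta_s/\alpha
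$$
*for all $\tau\in I$ outside a nonrandom set of Lebesgue measure at most $\alpha$.*

No conditional density is assumed to exist. The exceptional set may depend on $\mathbf P$ and $n$.

We next allow the support to change from one level to another. Put $R^{(s)}_\tau=\min\{R_\tau(\theta):\theta\in\Theta,\ \|\theta\|_0\le s\}$.

**Corollary 2.** *Let Assumption 1 hold, with $h>0$ and $K=\infty$ in (3.1). If $\delta_s\le h^2$, then with probability at least $1-\varepsilon$,*
$$
\mathcal R(\hat q)-\frac1h\int_IR^{(s)}_\tau\,{\rm d}\tau\le\mathcal CB\Big[\frac{\delta_s^{2/3}}{h^{1/3}}+\frac{\log(4/\varepsilon)}{nh}\Big].
$$
*The same bound holds in expectation without the last term.*

When the support is given, a bound in expectation needs only two ordinary quantile regressions and a sort.

**Proposition 2.** *Let Assumption 1 hold, let $h>0$, and fix $S$. On each of the two blocks, minimize the empirical quantile risk over $\Theta_S$ at every level. Let $\tilde q$ be the pooled predictor of the two resulting paths, taken with equal weights. Then*
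$$
\mathbb E\,\mathcal R(\tilde q)\le\frac1h\int_I\min_{\theta\in\Theta_S}R_\tau(\theta)\,{\rm d}\tau+\frac{\mathcal CB|S|}{nh}.
$$

#### 3.2.3 Optimality

The rates in (3.2) and Corollary 2 cannot be improved under Assumption 1, even in well-specified models. This includes their dependence on $B$ and $h$.

**Theorem 2.** *Let the midpoint of $I$ lie in $[1/4,3/4]$, and let $2\le s\le d/64$, $n\le d$ and $\delta_s\le h^2$. In each case below there are a polytope $\Theta$ and a finite family of distributions satisfying Assumption 1, with conditional quantiles given by paths $\vartheta^*$, such that the stated bound holds for every data-dependent predictor $\tilde q$.*

*(a) The paths $\vartheta^*$ are $s$-sparse, and*
$$
\max_{\mathbf P}\,[\mathbb E\,\mathcal R(\tilde q)-\mathcal R(\vartheta^*)]\ge\mathcal C^{-1}B\,\delta_s/h .
$$

*(b) The paths satisfy $\|\vartheta^*_u\|_0\le s$ for every $u$, and*
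$$
\max_{\mathbf P}\,[\mathbb E\,\mathcal R(\tilde q)-\mathcal R(\vartheta^*)]\ge\mathcal C^{-1}B\,\delta_s^{2/3}/h^{1/3}.
$$

With $h=\sqrt{\delta_s}$, part (a) shows that every method has excess risk at least of order $B\sqrt{\delta_s}$ for some distribution and some level. A fast rate without curvature must therefore average over levels or leave some levels out.

## 4. Conclusion

For bounded linear predictors, the Bernstein condition can be removed from sparse quantile prediction when performance is averaged over a window of levels. The optimal rate is $s\log(ed/s)/n$ for a common support, and its $2/3$ power for a support that changes with the level. One procedure attains both.

Two questions remain open. Under misspecification our bound allows gains at some levels to offset losses at others, and we have not proved a level-by-level statement in that case. In addition, the posterior (2.2) sums over all supports, and we make no claim that it can be computed in polynomial time.

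## Appendix A. Proofs

The lemmas used below are collected in Section A.4. For distributions $\rho,\rho'$ on paths, write
$$
\bar\chi(\rho,\rho')=\iint\mathbb E_X\,\chi(X^\top\vartheta,X^\top\vartheta')\,\rho({\rm d}\vartheta)\,\rho'({\rm d}\vartheta').
$$

### A.1 Proof for slow rate

**Proof of Proposition 1.** Let $X=(\omega,0,\dots,0)$, where $\omega$ is a uniform sign. Let $Y=B\omega\zeta/2$, where $\zeta$ is an independent sign with $\mathbb P(\zeta=1)=1/2\pm\gamma$ and $\gamma=1/(8\sqrt n)$.

We have $\ell_\tau(y,t)=|y-t|/2+(\tau-1/2)(y-t)$ and $\mathbb E(Y-X^\top\theta)=0$. Up to a constant, $R_\tau(\theta)$ therefore equals $\mathbb E|B\zeta/2-\theta_1|/2$. It is minimized at $\theta_1^*=\pm B/2$, and
$$
R_\tau(\theta)-R_\tau(\theta^*)\ge\gamma|\theta_1-\theta^*_1| .
$$

The Kullback–Leibler divergence between the two laws of the sample is at most $4n\gamma^2/(1/4-\gamma^2)\le4/15$. By Pinsker's inequality, their total variation distance is at most $1/2$. The variables $L_\pm=\int_0^1|\tilde\vartheta_{u,1}\mp B/2|\,{\rm d}u$ satisfy $L_++L_-\ge B$. Hence $\mathbb E_+L_++\mathbb E_-L_-\ge B/2$, and one of the two expected excess risks is at least $\gamma B/4$. ∎

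### A.2 Proof for fast rate

**Proof of Theorem 1.**

*Step 1: the offset.* Put $K'=\max(K,B)$ and
$$
c_u(z,t)=\frac h{20}\,\chi_u(t;x^\top\vartheta^*)+\frac{(t-x^\top\vartheta^*_u)^2}{2K'},\tag{A.1}
$$
where the last term is zero if $K=\infty$. We check the conditions of Lemma 5 with $\vartheta^0=\vartheta^*$.

On the interval of possible predictions, $c_u$ has Lipschitz constant at most $1/20+B/K'\le2$. It also satisfies $0\le c_u\le B/20+B/2\le\Lambda$. Put $D_\vartheta(x)=\int_0^1|x^\top(\vartheta_u-\vartheta^*_u)|\,{\rm d}u$. Lemma 1(i) and Jensen's inequality give
$$
\int_0^1c_u(z,x^\top\vartheta_u)\,{\rm d}u\ge\Big(\frac h{80B}+\frac1{2K'}\Big)D_\vartheta(x)^2=\frac{D_\vartheta(x)^2}\Lambda .
$$
Finally, the losses used in both stages are 2-Lipschitz.

*Step 2: the two posteriors.* Let $\hat\rho_0$ be the point mass at $\vartheta^*$, and put $\chi_{jk}=\bar\chi(\hat\rho_j,\hat\rho_k)$. For $j=1,2$, put
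$$
E_j=\int\mathcal R\,{\rm d}\hat\rho_j-\mathcal R(\vartheta^*),\qquad
V_j=\frac1{2K'}\int\!\!\int_0^1\mathbb E_X|X^\top(\vartheta_u-\vartheta^*_u)|^2\,{\rm d}u\,\hat\rho_j({\rm d}\vartheta).
$$
For the two stages, the quantity $\Delta$ of Lemma 6 equals
$$
\Delta_1=E_1-\frac h{20}\chi_{10}-V_1,\qquad
\Delta_2=E_2-\frac{3h}{20}(\chi_{12}-\chi_{10})-\frac h{20}\chi_{20}-V_2 .
$$
Given the first block, the loss (2.4) is nonrandom. We apply Lemma 6 to the second block conditionally on the first, and then to the first block. This gives
$$
\mathbb E\exp[\lambda(\Delta_1+\Delta_2)]\le4e^{8n\delta_s}.\tag{A.2}
$$
By Lemma 1(ii), $\chi_{20}\le2\chi_{12}+2\chi_{10}$. When this is substituted into $\Delta_1+\Delta_2$, the terms in $\chi_{10}$ cancel, and we obtain
$$
E_1+E_2-V_1-V_2\le\Delta_1+\Delta_2+\frac h4\chi_{12}.\tag{A.3}
$$

*Step 3: pooling.* Put $\bar E=(E_1+E_2)/2$. By Lemma 2,
$$
\mathcal R(\hat q)-\mathcal R(\vartheta^*)\le\bar E-\frac h4\chi_{12}.
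$$
If $\bar E\le0$, the right side is nonpositive. Suppose that $\bar E>0$. When $K=\infty$ we have $V_j=0$, and when $K<\infty$ Assumption 2 gives $V_j\le E_j/2$. In both cases $V_1+V_2\le\bar E$, so (A.3) yields $\bar E-h\chi_{12}/4\le\Delta_1+\Delta_2$. Thus in all cases
$$
\mathcal R(\hat q)-\mathcal R(\vartheta^*)\le(\Delta_1+\Delta_2)_+ .
$$

By (A.2) and Markov's inequality, the right side is at most $[8n\delta_s+\log(4/\varepsilon)]/\lambda$ with probability at least $1-\varepsilon$. By Jensen's inequality and $e^{t_+}\le1+e^t$, its expectation is at most $[8n\delta_s+\log5]/\lambda$. The first two claims follow because $m\ge n/3$, $\Lambda\le80\Gamma$ and $n\delta_s\ge1$.

For (3.2), take the nonrandom set $S$ that attains the minimum, and let $\vartheta_u^*$ minimize $R_{\tau_u}$ on $\Theta_S$. ∎

**Proof of Corollary 1.** We keep the notation above, with $\vartheta^*_u=\theta^*_{\tau_u}$. A conditional quantile minimizes $R_\tau$ among all bounded functions. The pooled predictor of $(\hat\rho_1+\hat\rho_0)/2$ therefore has average risk at least $\mathcal R(\vartheta^*)$. Lemma 2 then gives $0\le E_1/2-h\chi_{10}/4$, that is,
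$$
h\chi_{10}\le2E_1.\tag{A.4}
$$
Since $V_1=0$, it follows that $E_1\le\frac{10}9\Delta_1$.

Here $h/\lambda=16000B/m$. Lemma 6 thus shows that $hE_1\le\mathcal CB\xi$ with probability at least $1-\varepsilon$, and that $\mathbb E[hE_1]\le\mathcal CB\delta_s$. By convexity, the first quantity in the corollary is at most $hE_1$. By convexity, Lemma 1(i) and (A.4), the second is at most $4Bh^2\chi_{10}\le8BhE_1$.

The last claim is Markov's inequality for Lebesgue measure on $I$, since the excess risk is nonnegative at almost every level. ∎

**Proof of Corollary 2.** Put $b(\theta)=\mathbb E X^\top\theta$. By (2.1),
$$
R_\tau(\theta)=R_{\tau'}(\theta)+(\tau'-\tau)\,b(\theta).
$$
Let $\theta_\tau$ attain $R_\tau^{(s)}$. Adding the optimality inequalities at two levels shows that $\tau\mapsto b(\theta_\tau)$ is nondecreasing. Its total increase is at most $B$.

Let $t_j=a+jh/N$ for $0\le j\le N$. For $\tau\in(t_{j-1},t_j]$, optimality at $t_j$ gives
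$$
R_\tau(\theta_{t_j})-R_\tau(\theta_\tau)\le(t_j-\tau)\,[b(\theta_{t_j})-b(\theta_\tau)]\le\frac hN\,[b(\theta_{t_j})-b(\theta_{t_{j-1}})].
$$
Consider the path that equals $\theta_{t_j}$ on the $j$-th cell. Its average risk is at most $h^{-1}\int_IR_\tau^{(s)}{\rm d}\tau+Bh/N^2$. It is $k$-sparse with $k=\min(Ns,d)$, and $\delta_k\le N\delta_s$.

Apply Theorem 1 to this path with $N=\lceil(h^2/\delta_s)^{1/3}\rceil$. Both $h/N^2$ and $N\delta_s/h$ are at most $2\delta_s^{2/3}h^{-1/3}$. ∎

**Proof of Proposition 2.** Let $\vartheta^1,\vartheta^2$ be the two paths, and let $\chi_{12}$ be their crossing averaged over $X$. Let $\mathcal R_m$ be the empirical version of $\mathcal R$ on the first block, and take $K=\infty$ in (3.1).

Conditionally on the second block, apply Lemma 5 with $\vartheta^0=\vartheta^2$, $S_0=S$, and the offset (A.1) centered at $\vartheta^2$. With Jensen's inequality, this gives
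$$
\mathbb E\big[(\mathcal R-\mathcal R_m)(\vartheta^1)-(\mathcal R-\mathcal R_m)(\vartheta^2)\big]\le\frac h{20}\mathbb E\chi_{12}+\frac{|S|}\lambda .
$$
The term in $\vartheta^2$ has mean zero by independence. Moreover, $\mathbb E\mathcal R_m(\vartheta^1)\le\inf_{\mathcal T_S}\mathcal R$. Hence
$$
\mathbb E\mathcal R(\vartheta^2)=\mathbb E\mathcal R(\vartheta^1)\le\inf_{\mathcal T_S}\mathcal R+\frac h{20}\mathbb E\chi_{12}+\frac{|S|}\lambda .
$$
By Lemma 2, pooling subtracts at least $(h/4)\,\mathbb E\chi_{12}$. ∎

### A.3 Proof for optimality

**Proof of Theorem 2.** Take $N=1$ in case (a) and $N=\lfloor(h^2/\delta_s)^{1/3}\rfloor$ in case (b). In both cases $N^3\delta_s\le h^2$ and $N\le(d/s)^{1/3}$. Put
$$
L=s-1,\qquad M=\Big\lfloor\frac d{Ns}\Big\rfloor,\qquad\gamma=\frac{\sqrt{N\delta_s}}{30}\le\frac h{30N}.
$$
Since $d/s\ge64$, we have $M\ge\max(16,\sqrt{d/s})$. It follows that $n\delta_s\le6L\log M$.

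*Step 1: the distributions.* Let $T$, $J$ and $W$ be independent and uniform on $\{1,\dots,N\}$, $\{1,\dots,L\}$ and $\{0,1\}^M$, respectively. The covariates are
$$
\mathbf 1_{\{T\le i\}}\quad\text{and}\quad X_{ijk}=\mathbf 1_{\{T=i,\,J=j\}}W_k,\qquad i\le N,\ j\le L,\ k\le M .
$$
There are $N+NLM\le d$ of them, and the remaining coordinates are zero. Let $\Theta$ be the set of $\theta\in[0,B]^d$ such that $x^\top\theta\le B$ for every possible value $x$ of $X$. Then Assumption 1 holds.

The middle half of $I$ lies in $[1/8,7/8]$. Split it into $N$ equal cells with midpoints $\mu_1<\dots<\mu_N$. Each interval $[\mu_i-\gamma,\mu_i+\gamma]$ lies inside its cell. For an array $\kappa=(\kappa_{ij})\in\{1,\dots,M\}^{N\times L}$, let $Y\in\{0,B\}$ satisfy
$$
\mathbb P(Y=0\mid T,J,W)=\eta:=\mu_T+\gamma\,(1-2W_{\kappa_{TJ}}).
$$
The variable $\eta$ is a function of $X$, and $Q_\tau=B\mathbf 1_{\{\tau>\eta\}}$ is a conditional $\tau$-quantile. For $\tau\in(\mu_i-\gamma,\mu_i+\gamma]$,
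$$
Q_\tau=B\,\mathbf 1_{\{T\le i-1\}}+B\sum_{j\le L}X_{ij\kappa_{ij}} .
$$
At every other level, $Q_\tau=B\mathbf 1_{\{T\le i\}}$ for some $0\le i\le N$. Each $Q_\tau$ is therefore given by a vector of $\Theta$ with at most $s$ nonzero entries. If $N=1$, all levels together use at most $s$ coordinates.

*Step 2: reduction to testing.* Clipping predictions to $[0,B]$ cannot increase the loss, so we may assume $\tilde q\in[0,B]$. We index $\tilde q$ by the level and regard it as a function of $(T,J,W)$.

The conditional excess risk of a prediction $t\in[0,B]$ is $|\eta-\tau|\,|t-Q_\tau|$. If $T=i$ and $|\tau-\mu_i|\le\gamma/2$, then $|\eta-\tau|\ge\gamma/2$. Therefore
$$
\mathcal R(\tilde q)-\mathcal R(\vartheta^*)\ge\frac\gamma{2hNL}\sum_{i,j}A_{ij}(\kappa_{ij}),\qquad
A_{ij}(k)=\int_{\mu_i-\gamma/2}^{\mu_i+\gamma/2}\mathbb E_W|\tilde q_\tau(i,j,W)-BW_k|\,{\rm d}\tau .
$$
For $k\ne k'$, the triangle inequality gives $A_{ij}(k)+A_{ij}(k')\ge\gamma B/2$. Let $\hat\kappa_{ij}$ minimize $A_{ij}$. Then $A_{ij}(\kappa_{ij})\ge\gamma B/4$ whenever $\hat\kappa_{ij}\ne\kappa_{ij}$.

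*Step 3: Fano's inequality.* Two Bernoulli laws whose parameters lie in $[1/8,7/8]$ and differ by at most $2\gamma$ have divergence at most $(2\gamma)^2\cdot64/7\le37\gamma^2$. If two arrays differ only at $(i,j)$, the laws of the sample thus have divergence at most
$$
\frac{37n\gamma^2}{NL}=\frac{37\,n\delta_s}{900L}\le\frac{\log M}4 .
$$
Draw $\kappa$ uniformly, and apply Fano's inequality conditionally on the entries other than $\kappa_{ij}$. This gives
$$
\mathbb P(\hat\kappa_{ij}\ne\kappa_{ij})\ge1-\frac14-\frac{\log2}{\log M}\ge\frac12 .
$$
The expected excess risk, averaged over $\kappa$, is then at least
$$
\frac{B\gamma^2}{16h}=\frac{BN\delta_s}{14400\,h}.
$$
This proves (a). It also proves (b), where $N\ge(h^2/\delta_s)^{1/3}/2$. ∎

### A.4 Lemmas

The first lemma takes the place of the Bernstein condition. It is deterministic.

**Lemma 1.** *Let $p,p',p''$ be measurable curves with values in a common interval of length $B$. Then*

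*(i)* $\big(\int_0^1|p_u-p'_u|\,{\rm d}u\big)^2\le4B\,\chi(p,p')$;

*(ii)* $\chi(p,p'')\le2\chi(p,p')+2\chi(p',p'')$.

*Proof.* Put $A_y=\{u:p_u>y\}$ and $A'_y=\{u:p'_u>y\}$, and write $|\cdot|$ for Lebesgue measure. Since $(t-t')_+=\int\mathbf 1_{\{t'\le y<t\}}{\rm d}y$,
$$
\chi(p,p')=\int\chi(\mathbf 1_{A_y},\mathbf 1_{A'_y})\,{\rm d}y,\qquad\int_0^1|p_u-p'_u|\,{\rm d}u=\int|A_y\triangle A'_y|\,{\rm d}y .
$$
Both integrands vanish for $y$ outside the common interval.

For the indicators of two sets $A$ and $A'$, the integrand in (2.3) equals one when $v$ and $u$ both lie in $A\setminus A'$, or both lie in $A'\setminus A$. Hence
$$
\chi(\mathbf 1_A,\mathbf 1_{A'})\ge\tfrac12|A\setminus A'|^2+\tfrac12|A'\setminus A|^2\ge\tfrac14|A\triangle A'|^2 .
$$
The Cauchy–Schwarz inequality in $y$ now gives (i).

Expanding (2.3) for indicators gives
$$
\chi(\mathbf 1_A,\mathbf 1_{A'})=\int_A(1-v)\,{\rm d}v+\int_{A'}(1-v)\,{\rm d}v-|A|\,|A'| .
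$$
It follows that
$$
2\chi(\mathbf 1_A,\mathbf 1_{A'})=(|A|-|A'|)^2+\chi(\mathbf 1_A,\mathbf 1_A)+\chi(\mathbf 1_{A'},\mathbf 1_{A'}).
$$
All three terms on the right are nonnegative. Thus (ii) for indicators follows from $(t+t')^2\le2t^2+2t'^2$. Integrating in $y$ gives the general case. ∎

**Lemma 2** (gain from pooling). *If $q$ is the pooled predictor of a finitely supported distribution $\rho$ on paths, then*
$$
\mathcal R(q)=\int\mathcal R\,{\rm d}\rho-\frac h2\,\bar\chi(\rho,\rho).
$$
*If $\rho=(\rho_1+\rho_2)/2$, the subtracted term is at least $(h/4)\,\bar\chi(\rho_1,\rho_2)$.*

*Proof.* Fix $(y,x)$. Let $V=x^\top\vartheta_U$ with $\vartheta\sim\rho$, and let $(U',V')$ be an independent copy of $(U,V)$. The variables $V$ and $q_U=q_U(x)$ have the same law, so (2.1) gives
$$
\mathbb E\,\ell_{\tau_U}(y,V)-\mathbb E\,\ell_{\tau_U}(y,q_U)=h\,\big(\mathbb E[Uq_U]-\mathbb E[UV]\big).
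$$
We have $\mathbb E[UV]=\mathbb E[V\mathbf 1_{\{U'<U\}}]$. By monotonicity of $q$ and exchangeability,
$$
\mathbb E[Uq_U]=\tfrac12\mathbb E\max(q_U,q_{U'})=\tfrac12\mathbb E\max(V,V')=\mathbb E[\max(V,V')\mathbf 1_{\{U'<U\}}].
$$
The difference is $\mathbb E[(V'-V)_+\mathbf 1_{\{U'<U\}}]$. By (2.3), this is half the $\rho\otimes\rho$-average of $\chi(x^\top\vartheta,x^\top\vartheta')$. Integrating over $(y,x)$ gives the identity. The last claim follows from bilinearity and $\chi\ge0$. ∎

In the remaining lemmas, $\sigma$ is uniform on $\{-1,1\}^m$.

**Lemma 3** (Maurey [18, Theorem 3], for coordinates of diameter 2). *Let $F:\mathbb R^m\to\mathbb R$ be convex, and put $\tilde F(w)=\inf_{w'}\{F(w')+\|w-w'\|_2^2/16\}$. Then $\mathbb Ee^{\tilde F(\sigma)}\,\mathbb Ee^{-F(\sigma)}\le1$. In particular, by Jensen's inequality, $\mathbb Ee^{\tilde F(\sigma)}\le e^{\mathbb EF(\sigma)}$.*

**Lemma 4** (contraction with an offset, see [19]). *Let $G,\phi_i,\psi_i$ be bounded functions on a set, with $|\phi_i(\theta)-\phi_i(\theta')|\le|\psi_i(\theta)-\psi_i(\theta')|$ for all $i,\theta,\theta'$. Then*
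$$
\mathbb E\sup_\theta\Big[G(\theta)+\sum_i\sigma_i\phi_i(\theta)\Big]\le\mathbb E\sup_\theta\Big[G(\theta)+\sum_i\sigma_i\psi_i(\theta)\Big].
$$

*Proof.* We replace one coordinate at a time, absorbing the others into $G$. For one coordinate, twice the left side is
$$
\sup_{\theta,\theta'}\,[G(\theta)+G(\theta')+\phi(\theta)-\phi(\theta')].
$$
Bound the last difference by $|\psi(\theta)-\psi(\theta')|$, and remove the absolute value by symmetry in $(\theta,\theta')$. ∎

The last two lemmas share the following setting. Fix a path $\vartheta^0\in\mathcal T_{S_0}$ and a number $\Lambda>0$, and let Assumption 1 hold. Let $g_u(z,t)$ and $c_u(z,t)$ be jointly measurable. On the interval $\min_\Theta x^\top\theta\le t\le\max_\Theta x^\top\theta$, suppose that both are 2-Lipschitz in $t$ and that $0\le c_u\le\Lambda$. For a path $\vartheta$, put
$$
f_\vartheta(z)=\int_0^1[g_u(z,x^\top\vartheta_u)-g_u(z,x^\top\vartheta^0_u)]\,{\rm d}u,\qquad c_\vartheta(z)=\int_0^1c_u(z,x^\top\vartheta_u)\,{\rm d}u .
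$$
Suppose finally that, for almost every $z$ and all paths $\vartheta$,
$$
\Big(\int_0^1|x^\top(\vartheta_u-\vartheta^0_u)|\,{\rm d}u\Big)^2\le\Lambda\,c_\vartheta(z).\tag{A.5}
$$
Write $P$ for the mean under $\mathbf P$ and $P_m$ for the average over $m$ independent observations. Put $\beta=1/(200\Lambda)$ and $\lambda=\beta m$.

**Lemma 5.** *For every $S$, the variable $\Xi_S=\sup_{\vartheta\in\mathcal T_S}[Pf_\vartheta-P_mf_\vartheta-Pc_\vartheta]$ satisfies*
$$
\mathbb E\,e^{\lambda\Xi_S}\le e^{|S\cup S_0|}.
$$

*Proof.* If $G_u(\theta)$ is bounded, measurable in $u$ and continuous in $\theta$, then
$$
\sup_{\vartheta\in\mathcal T_S}\int_0^1G_u(\vartheta_u)\,{\rm d}u=\int_0^1\max_{\theta\in\Theta_S}G_u(\theta)\,{\rm d}u.\tag{A.6}
$$
To see this, choose at each $u$ the first near-maximizer in a countable dense subset of $\Theta_S$. This identity also shows that the suprema below are measurable.

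*Step 1: symmetrization.* Put $\varphi_\vartheta=f_\vartheta-c_\vartheta/2$. Then
$$
Pf_\vartheta-P_mf_\vartheta-Pc_\vartheta=(P-P_m)\varphi_\vartheta-\tfrac12(P+P_m)c_\vartheta .
$$
Introduce an independent sample $(Z_i')$ by Jensen's inequality, and exchange $Z_i$ and $Z'_i$ according to the sign $\sigma_i$. We obtain
$$
\mathbb Ee^{\lambda\Xi_S}\le\mathbb E\exp\Big\{\beta\sup_\vartheta\sum_i\Big[\sigma_i\big(\varphi_\vartheta(Z_i')-\varphi_\vartheta(Z_i)\big)-\frac{c_\vartheta(Z_i)+c_\vartheta(Z_i')}2\Big]\Big\}.
$$
Splitting the supremum between the two samples and using the Cauchy–Schwarz inequality gives
$$
\mathbb Ee^{\lambda\Xi_S}\le\mathbb E\exp\Big\{\beta\sup_\vartheta\sum_i\big[2\sigma_i\varphi_\vartheta(Z_i)-c_\vartheta(Z_i)\big]\Big\}.\tag{A.7}
$$
From now on we condition on the sample.

*Step 2: reduction to an expectation.* By (A.5), $|f_\vartheta|\le2\sqrt{\Lambda c_\vartheta}$. Since also $c_\vartheta\le\sqrt{\Lambda c_\vartheta}$, we have $\varphi_\vartheta^2\le\frac{25}4\Lambda c_\vartheta$. Consider the convex function
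$$
F(w)=\beta\sup_{\vartheta\in\mathcal T_S}\sum_i\big[2w_i\varphi_\vartheta(Z_i)-\tfrac12c_\vartheta(Z_i)\big].
$$
For any vector $v$, we have $\inf_{w}\{v^\top w+\|\sigma-w\|_2^2/16\}=v^\top\sigma-4\|v\|_2^2$. For $v_i=2\beta\varphi_\vartheta(Z_i)$,
$$
4\|v\|_2^2\le100\beta^2\Lambda\sum_ic_\vartheta(Z_i)=\frac\beta2\sum_ic_\vartheta(Z_i).
$$
The exponent in (A.7) is therefore at most $\tilde F(\sigma)$. By Lemma 3, it remains to show that $\mathbb E_\sigma F(\sigma)\le|S\cup S_0|$.

*Step 3: contraction at each level.* By (A.6), $F(\sigma)$ is the integral over $u$ of a maximum over $\theta\in\Theta_S$. At a fixed $u$, the coefficient of $\beta\sigma_i$ is a 6-Lipschitz function of $X_i^\top\theta$. Apply Lemma 4 at each $u$ with $\psi_i(\theta)=6X_i^\top(\theta-\vartheta^0_u)$. Then use Fubini's theorem and (A.6) to return to paths:
$$
\mathbb E_\sigma F(\sigma)\le\beta\,\mathbb E_\sigma\sup_{\vartheta\in\mathcal T_S}\sum_i\big[6\sigma_iw_i(\vartheta)-\tfrac12c_\vartheta(Z_i)\big],\qquad w_i(\vartheta)=X_i^\top\int_0^1(\vartheta_u-\vartheta^0_u)\,{\rm d}u .
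$$
The vector $w(\vartheta)$ lies in the span $\mathcal V$ of the design columns indexed by $S\cup S_0$. By (A.5), $c_\vartheta(Z_i)\ge w_i(\vartheta)^2/\Lambda$. With $\Pi$ the orthogonal projection onto $\mathcal V$, we conclude that
$$
\mathbb E_\sigma F(\sigma)\le\beta\,\mathbb E_\sigma\sup_{w\in\mathcal V}\Big[6\sigma^\top w-\frac{\|w\|_2^2}{2\Lambda}\Big]=18\beta\Lambda\,\mathbb E_\sigma\|\Pi\sigma\|_2^2=0.09\dim\mathcal V\le|S\cup S_0| .\qquad∎
$$

**Lemma 6** (PAC-Bayesian bound). *Let $|S_0|=s\ge1$, let $\hat\rho$ be the posterior (2.2) for the loss $g$, and put $\Delta=\int(Pf_\vartheta-Pc_\vartheta)\,\hat\rho({\rm d}\vartheta)$. Then $\mathbb Ee^{\lambda\Delta}\le2e^{4n\delta_s}$.*

*Proof.* The posterior weight of $S$ is $\pi(S)\exp(-\lambda P_mf_{\hat\vartheta^S})/\mathcal Z$, where $\mathcal Z$ is the normalizing sum. Since $P_mf_{\hat\vartheta^{S_0}}\le0$, we have $\mathcal Z\ge\pi(S_0)$. By Jensen's inequality,
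$$
e^{\lambda\Delta}\le\int e^{\lambda(Pf_\vartheta-Pc_\vartheta)}\hat\rho({\rm d}\vartheta)\le\frac1{\pi(S_0)}\sum_S\pi(S)\,e^{\lambda\Xi_S}.
$$
Taking expectations and using Lemma 5 gives
$$
\mathbb Ee^{\lambda\Delta}\le e^{3s}\binom ds\sum_{k\ge0}e^{-k}\le2e^{4s\log(ed/s)} .\qquad∎
$$
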